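# SMOOTHED LASSO RECOVERS SPARSE SIGNALS IN POLYLOGARITHMICALLY MANY GRADIENT STEPS UNDER RESTRICTED ISOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing the $\ell_1$ penalty of the LASSO removes the need for thresholding, but the known iteration bounds for recovering an $s$-sparse signal in $\mathbb R^n$ then grow as $\sqrt{n/s}$. We show that the choice of step sizes can remove this polynomial cost. Suppose that the sensing matrix has a bounded restricted condition number, at an order that is a large enough multiple of $s$. Then plain gradient descent on the smoothed LASSO, with a periodic sequence of steps fixed in advance, reaches the standard LASSO error bound $\varepsilon$ in $\mathcal O(\log^2(n/s)\log(2+R/\varepsilon))$ iterations, where $R$ bounds the signal norm. The objective stays fixed if the signal norm is within an explicit limit. Otherwise, the regularization parameter is decreased geometrically.

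We also determine what a constant step can achieve. Consider $m$ Gaussian measurements, Gaussian noise of variance $\sigma^2$, a signal whose norm is at that limit, and a target error of order $\sigma\sqrt{s\log n}$. The best combination of a smooth convex penalty minimized at zero, a stable constant step and momentum of magnitude at most one needs $\sqrt{n/m}+(n/(s\log n))^{1/4}$ iterations, up to a logarithmic factor. The periodic steps need $\mathcal O(\log^3(n/s))$.

***Index Terms*—** Sparse recovery, LASSO regression, Smoothing, Step-size schedules, Lower bounds.

## 1. INTRODUCTION

Compressive sensing seeks an $s$-sparse signal $x^\circ\in\mathbb R^n$ from measurements $y=\Phi x^\circ+w\in\mathbb R^m$. The LASSO [1] estimates it by minimizing $\frac12\|y-\Phi x\|^2+\lambda\|x\|_1$, where $\|\cdot\|$ is the Euclidean norm. Under restricted isometry, its error is $\mathcal O(\lambda\sqrt s)$ once $\lambda$ exceeds the noise level. For Gaussian noise this gives $\sigma\sqrt{s\log n}$, which is the minimax order when $\log(n/s)\asymp\log n$ [2].

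Mukherjee and Seelamantula [3] studied a solver that involves no thresholding. Using the approximation of [4], they apply Nesterov's method [5] to

$$f_\alpha(x)=\frac12\|y-\Phi x\|^2+\lambda\sum_{i=1}^n\phi_\alpha(x_i),\qquad \phi_\alpha(u)=\frac2\alpha\log(1+e^{\alpha u})-u. \tag{1}$$

Let $\beta=\lambda\alpha/2$, the largest curvature of the penalty. Then

$$\nabla f_\alpha(x)=\Phi^T(\Phi x-y)+\lambda\tanh(\beta x/\lambda),$$

with $\tanh$ acting entrywise. They prove an $\mathcal O(1/K)$ rate for the objective after $K$ iterations, and observe better behavior in experiments. The question behind their work is how much one loses, in reconstruction error and in iterations, by giving up thresholding.

The existing guarantees suggest a large loss. Methods based on thresholding or projection converge geometrically, at dimension-free rates, under restricted eigenvalue conditions [6–8]. Smoothing methods [9, 10] pay for the uniform approximation error, which is of order $n\lambda^2/\beta$. Bringing it down to $\lambda^2s$ requires $\beta\gtrsim n/s$. Accordingly, the best recovery guarantees that we know for smoothing, which use restarts, require on the order of $\sqrt{n/s}$ iterations to halve the error [11, 12]. Related statistical work treats smoothing of the dual problem [13], and an estimator equivalent to Huber-penalized least squares [14].

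A separate line of work accelerates gradient descent with occasional long steps. For general strongly convex functions, this lowers the exponent of the condition number to about $0.786$ [15], and [16] gives a nearly matching lower bound. Logarithmic dependence is possible for quadratics with clustered spectra [17], and for sums of well-conditioned functions on orthogonal subspaces [18]. Alternating short and adaptive long steps gives fast local convergence under quartic growth [19]. These results do not give polylogarithmic bounds for (1). Even for $\Phi=I$, the Hessian at the minimizer can have eigenvalues anywhere in $(1,1+\beta]$.

### 1.1. Our contribution

We assume throughout that, for some $\kappa\ge1$ and an integer $k\le n$,

$$\kappa^{-1}\|v\|^2\le\|\Phi v\|^2\le\|v\|^2\ \text{ for all $k$-sparse }v,\qquad k\ge p_*:=\lceil10^8\kappa^2s\rceil. \tag{2}$$

This is a rescaled restricted isometry property. Put $L=\max\{1,\|\Phi\|^2\}$. Splitting the columns into groups of $k$ shows that $L\le\lceil n/k\rceil\le n/s$.

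Our main result, Theorem 1, is that gradient descent with periodic steps reaches error $26\kappa\lambda\sqrt s$ in a number of iterations that depends on the dimension only through $\log^2(n/s)$. It requires $\lambda$ above the noise level, and continuation in $\lambda$ when $\|x^\circ\|>\lambda\sqrt k/800$. The guarantee is non-asymptotic and uniform over signals. It needs neither a minimum amplitude nor strict complementarity.

Theorems 2 and 3 describe the constant-step alternative, for Gaussian noise and bounded $\kappa$. Every smooth convex penalized least-squares objective whose minimizer has error $\mathcal O(\sigma\sqrt{s\log n})$ has curvature at least of order

$$H_*=L+\sqrt{n/(s\log n)},$$

and (1) attains this order. In the setting of Corollary 1, the optimal iteration count for constant-step momentum methods is $\sqrt{H_*}$, up to a logarithmic factor. The periodic steps are exponentially faster.

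The algorithm combines two known ideas: the alternation of short and long steps [17–19], and the geometrically decaying steps of subgradient methods [20]. The analysis bounds the number of coordinates that are away from zero, as [8] does for proximal methods. Here that bound must come from the gradient dynamics, since nothing sets a coordinate to zero.

## 2. PERIODIC GRADIENT DESCENT AND ITS CONVERGENCE ANALYSIS

Let $S$ be the support of $x^\circ$. We write $v_A$ for $v$ with its entries outside $A$ set to zero, and $\|v\|_{(p)}=\max_{|A|\le p}\|v_A\|$. The ratio $\|v\|_{(p)}/\sqrt p$ is nonincreasing in $p$. The letter $C$ denotes absolute constants.

### 2.1. The scalar update and its properties

We first study one coordinate, with $\lambda=1$, on which the data term exerts a small force $a$.

**Proposition 1** *Let $|a|\le\frac12$, $\mu>0$ and $u^+=u-\mu(a+\tanh\beta u)$.*

1. *If $\mu=1/\beta$, $Z\ge1$ and $\beta|u|\le Z$, then $\beta|u^+|\le Z-\frac14$.*
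2. *If $\mu=1/\beta$ and $\beta|u|\le2$, then $|a+\tanh\beta u^+|\le\frac{14}{15}|a+\tanh\beta u|$.*
3. *If $\tau\ge7\mu$ and $|u|\le1/\beta+\tau/4$, then $|u^+|\le1/\beta+(\tau-\mu)/4$.*

**Proof:** (i) The function $z-\tanh z$ is odd and increasing. Hence $\beta|u^+|\le Z-\tanh Z+\frac12$, and $\tanh Z\ge\tanh1>\frac34$.

(ii) By (i), both $\beta u$ and $\beta u^+$ lie in $[-2,2]$. The mean value theorem gives $a+\tanh\beta u^+=(1-\operatorname{sech}^2z)(a+\tanh\beta u)$ for some $|z|\le2$. Finally, $\operatorname{sech}^22>\frac1{15}$.

(iii) If $|u|\ge1/\beta$, the step points toward zero and has length between $\mu/4$ and $3\mu/2$. Thus $|u^+|\le\max\{|u|-\mu/4,\,3\mu/2\}$. Otherwise, $|u^+|\le1/\beta+3\mu/2$. Both cases give the claim, because $3\mu/2\le(\tau-\mu)/4$. ∎

### 2.2. Proposed algorithm

Define

$$\theta=\frac1{100},\quad \eta=\frac{10^{-6}}\kappa,\quad \mu_j=\theta\eta(1-\eta)^j,\quad M=\left\lceil\frac{\log\beta}\eta\right\rceil,\quad N=\lceil40\log\beta\rceil,$$

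and $q=1-\theta/(8\kappa)$. We require

$$\beta\ge3\quad\text{and}\quad\beta\ge10^3MN\sqrt{Ln/s}. \tag{3}$$

This holds for $\beta=C\kappa\sqrt{Ln/s}\,\log^2(n/s)$ with $C$ large enough. For that choice, $\log\beta=\mathcal O(\log(n/s))$.

---

**Algorithm 1** Periodic gradient descent on the smoothed LASSO.

**1. Initialization:** Set $x=0$. Choose $\beta$ satisfying (3), and parameters $\lambda_0\ge\lambda_1\ge\cdots>0$.

**2. For each period $t=0,1,\dots$:** Take $f_\alpha$ with $\lambda=\lambda_t$ and $\alpha=2\beta/\lambda_t$. For $j=0,\dots,M-1$:

- perform $N$ *short steps* $x\leftarrow x-\beta^{-1}\nabla f_\alpha(x)$;
- perform one *long step* $x\leftarrow x-\mu_j\nabla f_\alpha(x)$.

**3. Output:** The current iterate.

---

The short steps nearly cancel the gradient on most coordinates. The following long step is therefore nearly sparse, and its stability is governed by (2) instead of by $L+\beta$. The decay of the long steps returns most of the displaced coordinates to the vicinity of zero before the next period.

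### 2.3. Progress in one period

For an integer $p$ with $p_*\le p\le k$, call $x$ *$(\lambda,p)$-regular* if:

- $\|x-x^\circ\|\le\rho:=\lambda\sqrt p/800$;
- $|x_i|\le2\lambda/\beta$ outside some set $A_*\supseteq S$ with $|A_*|\le p/2$.

The condition on the noise is

$$\|\Phi^Tw\|_{(s)}\le\lambda\sqrt s/16. \tag{4}$$

**Proposition 2** *Assume (2)–(4), and run one period with parameter $\lambda$ from a $(\lambda,p)$-regular point. All its iterates lie within $2\rho$ of $x^\circ$. The last one lies within $q\rho$ of $x^\circ$, and satisfies $|x_i|\le5\lambda/(4\beta)$ outside a set of at most $p/3$ indices containing $S$.*

**Proof:** Dividing the signal, the noise and the iterates by $\lambda$ changes neither $\beta$ nor the step sizes. We may therefore take $\lambda=1$. Write

$$h=x-x^\circ,\qquad g(x)=\Phi^T(\Phi x-y),\qquad G(x)=g(x)+\tanh\beta x,\qquad \xi=g(x^\circ)=-\Phi^Tw.$$

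Let $d=2MN\sqrt{Ln}/\beta$. Conditions (2) and (3) give

$$\sqrt s\le\frac{0.08\rho}\kappa,\qquad d\le\frac{1.6\cdot10^{-4}\rho}\kappa,\qquad \frac p\beta\le\frac{10^{-4}\rho^2}\kappa,\qquad \frac L\beta\le\frac1{60}. \tag{5}$$

We use the norm $\nu(v)=\max\{\|v\|_{(p)},\|v\|/\sqrt L\}$, which is monotone in the absolute values of the entries. By (2), $\nu(\Phi^Tr)\le\|r\|$ for all $r$. Hence

$$\nu\big(g(x)-g(x')\big)\le\|\Phi(x-x')\|,\qquad \|\Phi v\|\le L\,\nu(v). \tag{6}$$

*(i) Few coordinates leave the vicinity of zero.* Number the iterates of the period $x^0,x^1,\dots$, and put $\bar g^{\,t}_i=\max_{l\le t}|g_i(x^l)|$. Define increasing sets $A_t=A_*\cup U_t\cup V_t$ recursively. The set $U_t$ contains the indices with $\bar g^{\,t}_i>\frac12$. The set $V_t$ contains the indices ejected by a long step from some $x^l$ with $l<t$. A long step of size $\mu$ *ejects* $i$ if $i\notin A_l$ and $\mu\beta|G_i(x^l)|>1$.

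If $i\notin A_t$, then $\beta|x_i^l|\le2$ for all $l\le t$. Indeed, by Proposition 1(1), each block of short steps reduces this bound from $2$ to $1$, and the next long step adds at most $1$.

We prove by induction that

$$\|\bar g^{\,t}\|_{(p)}\le\sqrt p/10\quad\text{and}\quad|A_t|\le p. \tag{7}$$

The first inequality implies $|U_t|\le p/25$. At time zero, splitting $h$ along $A_*$ gives $\|\Phi h\|\le\rho+d$. Therefore

$$\|g(x^0)\|_{(p)}\le\rho+d+\sqrt p/16,$$

and (7) holds for $t=0$.

Assume (7) up to time $t$, and consider the step from $x^l$, where $l\le t$. Let $A=A_l$, and let $P$ be its complement. At all times up to $l$,

$$\|G_A\|\le2\sqrt p,\qquad\|G_P\|\le\tfrac32\sqrt n.$$

If the step is short, its displacement $\Delta x$ satisfies $\|\Delta x\|,\|\Phi\Delta x\|\le4\sqrt{Ln}/\beta$. Summed over the short steps so far, each of these quantities is at most $2d$.

If the step is long, it is preceded by $N$ short steps. For each of them, Proposition 1(2) and (6) show that the new gradient $G^+$ satisfies

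$$\nu(G^+_P)\le\frac{14}{15}\nu(G_P)+\frac{2\sqrt p+L\,\nu(G_P)}\beta\le\frac{19}{20}\nu(G_P)+\frac{2\sqrt p}\beta.$$

Since $(19/20)^N\le\beta^{-2}$, at $x^l$ we have

$$\nu(G_P)\le\frac{3\sqrt n}{2\beta^2}+\frac{40\sqrt p}\beta\le\frac{41\sqrt p}\beta. \tag{8}$$

It follows that

$$\|G_P\|\le d,\qquad\|G\|\le3\sqrt p,\qquad\|\Phi G\|\le3\sqrt p. \tag{9}$$

If this step has size $\mu_j$ and ejects $e$ indices, then (8) gives $\min\{e,p\}\le(41\mu_j)^2p<p$. Since $\sum_j\mu_j\le\theta$, we obtain $|V_{t+1}|\le(41\theta)^2p\le0.17p$.

Entrywise, $\bar g^{\,t+1}\le|g(x^0)|+\sum_{l\le t}|g(x^{l+1})-g(x^l)|$. By (6) and the bounds on both kinds of steps,

$$\|\bar g^{\,t+1}\|_{(p)}\le\left(\rho+d+\frac{\sqrt p}{16}\right)+2d+3\theta\sqrt p\le\frac{\sqrt p}{10}.$$

Thus $|A_{t+1}|\le(0.5+0.04+0.17)p\le p$, which completes the induction.

*(ii) The error contracts.* Consider a long step, with $A$ and $P$ as above. The entries of $h_P=x_P$ are at most $2/\beta$ in magnitude, so $\|h_P\|,\|\Phi h_P\|\le d$. By (2) and (6),

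$$\langle g(x)-\xi,h_A\rangle\ge\langle g(x^\circ+h_A)-\xi,h_A\rangle-d\|h\|\ge\frac{\|h_A\|^2}\kappa-d\|h\|.$$

Let $S'$ be the union of $S$ and the indices of the $s$ largest $|\xi_i|$. By (4), $\|(\xi+\tanh\beta x)_{S'}\|\le2\sqrt s$. For $i\notin S'$, we have $h_i=x_i$ and $|\xi_i|\le\frac1{16}$. The product $(\xi_i+\tanh\beta x_i)h_i$ is then nonnegative if $\beta|x_i|\ge1$, and at least $-1/\beta$ otherwise. Hence

$$\langle\xi+\tanh\beta x,h_A\rangle\ge-2\sqrt s\,\|h\|-p/\beta.$$

Also, $\langle G_P,h_P\rangle\ge-d\|h\|$ and $\|h_A\|^2\ge\|h\|^2-d\|h\|$. Adding these bounds and using (5),

$$\langle G,h\rangle\ge\frac{\|h\|^2}\kappa-(3d+2\sqrt s)\|h\|-\frac p\beta\ge\frac{\|h\|^2-\rho^2/16}{2\kappa}.$$

By (9), $\mu_j\|G\|^2\le9\mu_0p\le3\rho^2/(16\kappa)$. Therefore

$$\|h-\mu_jG\|^2-\frac{\rho^2}4\le\left(1-\frac{\mu_j}\kappa\right)\left(\|h\|^2-\frac{\rho^2}4\right). \tag{10}$$

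In particular, a long step does not increase $\max\{\|h\|,\rho\}$. The short steps have total length at most $2d$, so $\|h\|\le2\rho$ throughout the period. Consequently, they add at most $8\rho d$ to $\|h\|^2$ in total.

Since $\sum_j\mu_j\ge\theta(1-1/\beta)$, the factors in (10) have product at most $1-2\theta/(3\kappa)$. At the end of the period,

$$\|h\|^2\le\frac{\rho^2}4+\frac{3\rho^2}4\left(1-\frac{2\theta}{3\kappa}\right)+8\rho d\le\left(1-\frac\theta{4\kappa}\right)\rho^2\le q^2\rho^2.$$

*(iii) Most coordinates end near zero.* Let $A'$ consist of $S$, the final set $U_t$, and the indices $i\notin S$ with $|x^0_i|>\theta/4$. The last group has at most $16\rho^2/\theta^2=p/4$ elements. Thus $|A'|\le s+p/25+p/4\le p/3$.

Put $\tau_j=\theta(1-\eta)^j$, so that $\tau_{j+1}=\tau_j-\mu_j$ and $\tau_j\ge7\mu_j$. For $i\notin A'$, we claim that $|x_i|\le1/\beta+\tau_j/4$ after $j$ long steps. This holds for $j=0$. Short steps preserve it by Proposition 1(1), and long steps advance it by Proposition 1(3). As $\tau_M\le1/\beta$, the proof is complete. ∎

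### 2.4. Convergence rate of the algorithm

**Theorem 1** *Assume (2) and (3), and let $\lambda>0$ satisfy (4). Run Algorithm 1 in either of the following ways.*

1. *Fixed objective: $R:=\|x^\circ\|\le\lambda\sqrt k/800$, and $\lambda_t=\lambda$ for all $t$.*
2. *Continuation: $R$ is any upper bound on $\|x^\circ\|$, and $\lambda_t=\max\{\lambda,q^tR/\sqrt s\}$.*

*Then the iterate after $K$ gradient steps satisfies $\|x^K-x^\circ\|\le26\kappa\lambda\sqrt s$ for every*

$$K\ge C\kappa^2\log^2\beta\,\log\left(2+\frac R{\lambda\sqrt s}\right).$$

**Proof:** By Proposition 2, a period maps a $(\lambda,p)$-regular point to one that is $(\lambda',p)$-regular for every $\lambda'\in[q\lambda,\lambda]$. That point is also $(\lambda,p')$-regular for every integer $p'\ge p_*$ in $[q^2p,p]$.

In the first case, the origin is $(\lambda,p_0)$-regular for $p_0=\max\{p_*,\lceil(800R/\lambda)^2\rceil\}\le k$. Set $p_{t+1}=\max\{p_*,\lceil q^2p_t\rceil\}$. The algorithm does not use $p$, so its iterate after $t$ periods is $(\lambda,p_t)$-regular. Moreover, $p_{t+1}\le\max\{p_*,qp_t\}$, because $(q-q^2)p_*\ge1$.

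In the second case, the origin is $(\lambda_0,p_*)$-regular, and (4) holds for every $\lambda_t$. The iterate after $t$ periods is therefore $(\lambda_t,p_*)$-regular.

In both cases, after $\mathcal O(\kappa\log(2+R/(\lambda\sqrt s)))$ periods, every period starts from a $(\lambda,p_*)$-regular point. All later iterates have error at most $\lambda\sqrt{p_*}/400\le26\kappa\lambda\sqrt s$. Each period has $M(N+1)=\mathcal O(\kappa\log^2\beta)$ steps. ∎

Condition (4) holds whenever $\|w\|\le\lambda\sqrt s/16$. The theorem thus covers adversarial noise, and also compressible signals, whose tails can be absorbed into $w$. If $w=0$, the choice $\lambda_t=q^tR/\sqrt s$ gives geometric convergence to $x^\circ$ itself.

The proof used the quadratic loss only through (6) and the inequality $\langle g(x^\circ+v)-g(x^\circ),v\rangle\ge\|v\|^2/\kappa$ for $k$-sparse $v$. It therefore applies to any loss $\ell(\Phi x)$ that satisfies this inequality and has $1$-Lipschitz $\nabla\ell$, with (4) imposed on $g(x^\circ)$.

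## 3. COMPARISON WITH CONSTANT-STEP METHODS

In this section, $w\sim\mathcal N(0,\sigma^2I_m)$. A *constant-step method* starts from $x^0=x^{-1}=0$ and iterates

$$v^j=x^{j-1}+b_j(x^{j-1}-x^{j-2}),\qquad x^j=v^j-\mu\nabla F_j(v^j), \tag{11}$$

where $F_j(x)=\frac12\|y-\Phi x\|^2+\Psi_j(x)$. We impose the following conditions.

- The penalties are convex, with $\Psi_1\ge\Psi_2\ge\cdots\ge0$ and $\Psi_j(0)=0$.
- The step is stable, meaning that each $\nabla F_j$ is $(1/\mu)$-Lipschitz.
- The penalties and $\mu$ do not depend on the realization of $w$.
- The coefficients $b_j\in[-1,1]$ are arbitrary and may depend on the data.

The penalties need not be separable. Up to an additive constant in (1), this class contains the algorithm of [3] and its restarted versions. It also allows continuation in $\lambda$ at fixed $\beta$.

### 3.1. Lower bounds for arbitrary smooth penalties

**Theorem 2** *Assume (2), and let $\varepsilon>0$.*

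1. *Let $\Psi$ be a deterministic penalty, not necessarily convex, such that $F(x)=\frac12\|y-\Phi x\|^2+\Psi(x)$ has an $H$-Lipschitz gradient. If $F$ has a stationary point within $\varepsilon$ of $x^\circ$ with probability at least $\frac12$, then $H\ge\sigma\|\Phi\|_F/(4\varepsilon)$.*
2. *Let $K\ge2$. If the iterates $x^{K-2},x^{K-1},x^K$ of a constant-step method all lie within $\varepsilon$ of $x^\circ$ with probability at least $\frac12$, then*

$$K\ge\frac{\|x^\circ\|-\varepsilon}{\|x^\circ\|+2\sigma\sqrt m}\,\max\left\{\|\Phi\|^2,\frac{\sigma\|\Phi\|_F}{24\varepsilon}\right\}^{1/2}.$$

**Proof:** Let $\sigma_i(\Phi)$ be the singular values of $\Phi$. For every fixed vector $c$ and $t>0$,

$$\mathbb P(\|\Phi^Tw-c\|\le t)\le\sqrt e\,\prod_i\left(1+\frac{\sigma^2\sigma_i(\Phi)^2}{t^2}\right)^{-1/2}\le\frac{\sqrt e\,t}{\sigma\|\Phi\|_F}. \tag{12}$$

To obtain the first inequality, reduce to $c=0$ by Anderson's inequality [21], and apply Markov's inequality to $\exp(-\|\Phi^Tw\|^2/(2t^2))$.

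(i) On the stated event, $\nabla F(x^\circ)=\nabla\Psi(x^\circ)-\Phi^Tw$ has norm at most $H\varepsilon$. The claim follows from (12).

(ii) On the stated event, $\|v^K-x^\circ\|\le3\varepsilon$ and $\mu\|\nabla F_K(v^K)\|=\|v^K-x^K\|\le4\varepsilon$. Hence $\|\nabla F_K(x^\circ)\|\le7\varepsilon/\mu$, and (12) gives $1/\mu\ge\sigma\|\Phi\|_F/(24\varepsilon)$. Convexity of the penalties also gives $1/\mu\ge\|\Phi\|^2$.

By convexity and smoothness, for every $u$,

$$F_j(x^j)\le F_j(u)+\frac{\|v^j-u\|^2-\|x^j-u\|^2}{2\mu}.$$

Taking $u=x^{j-1}$ shows that $F_j(x^j)+\|x^j-x^{j-1}\|^2/(2\mu)$ is nonincreasing and at most $\frac12\|y\|^2$. Thus $\|x^K\|\le K\sqrt\mu\,\|y\|$.

The bound $\|y\|\le\|x^\circ\|+2\sigma\sqrt m$ holds with probability at least $\frac34$. It therefore holds at some outcome with $\|x^K\|\ge\|x^\circ\|-\varepsilon$, which proves the claim. ∎

### 3.2. The smoothed LASSO attains the lower bounds

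Let $x^*_\alpha$ be the minimizer of (1). The algorithm of [3] is (11) applied to $f_\alpha$ with $b_j=(j-2)/(j+1)$, and we take $\mu=1/(L+\beta)$. From any $x^0=x^{-1}$, it satisfies the classical bound [5], [3, Proposition 2]

$$f_\alpha(x^K)-f_\alpha(x^*_\alpha)\le\frac{2(L+\beta)D^2}{(K+1)^2},\qquad D=\|x^0-x^*_\alpha\|. \tag{13}$$

**Theorem 3** *Assume (2), $\lambda\ge4\sigma\sqrt{\log n}$ and $\beta\ge L$. With probability at least $1-3/n$,*

$$\|x^*_\alpha-x^\circ\|\le C\kappa\lambda\sqrt s+2\sigma\sqrt n/\beta.$$

*On the same event, for every $x^0$ and every $K\ge\max\{1,2\sqrt\beta D/(\lambda\sqrt k)\}$, the algorithm of [3] satisfies*

$$\|x^K-x^*_\alpha\|\le C\sqrt{\kappa\beta}\,D/K+C\kappa\lambda\sqrt s.$$

**Proof:** Let $\tilde x$ minimize $f_\alpha$ subject to $x_S=x^\circ_S$, and let $r=y-\Phi\tilde x=w-\Phi\tilde x_{S^c}$. Then

$$(\Phi^Tr)_i=\lambda\tanh(\beta\tilde x_i/\lambda),\qquad i\notin S. \tag{14}$$

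The penalty is even, so $r$ is an odd function of $w$. For two noise vectors, (14) and the monotonicity of $\tanh$ give $\langle r-r',(w-w')-(r-r')\rangle\ge0$. Thus $r$ is $1$-Lipschitz in $w$.

Each $(\Phi^Tr)_i$ is therefore centered and $1$-Lipschitz, with variance at most $\sigma^2$. Also, $\|\Phi^Tr\|$ is $\sqrt L$-Lipschitz. A $1$-Lipschitz function of $w$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$ [22]. Hence, with probability at least $1-3/n$,

$$\|\Phi^Tr\|_\infty\le\lambda/2,\qquad\|\Phi^Tr\|\le\sigma\sqrt n+\sigma\sqrt{2L\log n}.$$

Since $\operatorname{artanh}t\le1.1t$ on $[0,\frac12]$, equation (14) now yields

$$\beta|\tilde x_i|/\lambda\le0.55\quad(i\notin S),\qquad\|\tilde x-x^\circ\|\le1.1\sigma\sqrt n/\beta+\lambda. \tag{15}$$

Suppose that $f_\alpha(x)\le f_\alpha(\tilde x)+\Delta$ with $0\le\Delta\le\lambda^2k$. Write $h=x-\tilde x=u+v$, where $v$ contains the entries outside $S$ of magnitude at most $\lambda/\beta$.

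Because $\operatorname{sech}^2(1.55)>\frac18$, the penalty at a coordinate $i\notin S$ exceeds its tangent at $\tilde x_i$ by at least $\frac1{16}\min\{\beta h_i^2,\lambda|h_i|\}$. The gradient $\nabla f_\alpha(\tilde x)$ is supported on $S$, with entries of magnitude at most $\frac32\lambda$. Consequently,

$$\frac12\|\Phi h\|^2+\frac\beta{16}\|v\|^2+\frac\lambda{16}\|u_{S^c}\|_1\le B:=\Delta+\frac32\lambda\sqrt s\,\|h\|.$$

Using $\beta\ge L\ge1$, we get $\|v\|\le4\sqrt B$, $\|\Phi u\|\le6\sqrt B$ and $\|u\|_1\le17B/\lambda$.

Split $u$ into blocks of $k$ entries, in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|u\|_1/\sqrt k$. By (2), $\|u\|\le\sqrt\kappa\,(\|\Phi u\|+2\|u\|_1/\sqrt k)$. Therefore

$$\|h\|\le10\sqrt{\kappa B}+\frac{34\sqrt\kappa\,B}{\lambda\sqrt k}\le44\sqrt{\kappa B}+\frac{\|h\|}2,$$

where we used $\Delta\le\lambda^2k$ and $51\sqrt{\kappa s/k}\le\frac12$. Substituting the definition of $B$ gives

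$$\|x-\tilde x\|\le C\sqrt{\kappa\Delta}+C\kappa\lambda\sqrt s. \tag{16}$$

Apply (16) to $x^*_\alpha$ with $\Delta=0$. By (13), it also applies to $x^K$ with $\Delta=4\beta D^2/K^2$. Together with (15), this proves both assertions. ∎

Thus $\alpha$ can be chosen independently of $K$. The squared reconstruction error of the algorithm in [3] then obeys an $\mathcal O(1/K^2)$ bound down to the statistical error.

### 3.3. Comparison of the iteration counts

We say that a method *succeeds at time $K$* if its iterates $x^{K-2},x^{K-1},x^K$ all lie within $\varepsilon$ of $x^\circ$ with probability at least $\frac12$.

**Corollary 1** *Assume (2) and $m\le ak\log n$. Let $\lambda=32\sigma\sqrt{\log n}$, $\|x^\circ\|=\lambda\sqrt k/800$ and $\varepsilon=C_1\sigma\sqrt{s\log n}$. Let $C_1$ be sufficiently large in terms of $\kappa$, and let $k/s$ be large enough that $\varepsilon\le\|x^\circ\|/2$. Then, with constants depending only on $\kappa$, $a$ and $C_1$:*

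1. *Every constant-step method needs $K=\Omega(\sqrt{H_*})$ to succeed.*
2. *The algorithm of [3], with $\beta=H_*$ and restarts, succeeds with $K=\mathcal O(\sqrt{H_*}\log(k/s))$.*
3. *Algorithm 1, applied to one fixed objective (1), succeeds with $K=\mathcal O(\log^2(n/s)\log(k/s))$.*

**Proof:** (i) Apply Theorem 2, using $\|\Phi\|_F^2\ge n/\kappa$, $\|\Phi\|^2\ge L/\kappa$ and $\|x^\circ\|\ge\sigma\sqrt{m/a}/25$.

(ii) Theorem 3 gives $\|x^*_\alpha-x^\circ\|=\mathcal O(\lambda\sqrt s)$, so initially $D=\mathcal O(\lambda\sqrt k)$. Restart after a sufficiently large constant multiple of $\sqrt\beta$ steps. The last three iterates of each run then lie within $D/2+\mathcal O(\lambda\sqrt s)$ of $x^*_\alpha$. In particular, $D$ remains $\mathcal O(\lambda\sqrt k)$, so the condition on $K$ holds in every run. Hence $\mathcal O(\log(k/s))$ runs suffice.

(iii) With probability at least $1-2/n$, we have $\|\Phi^Tw\|_\infty\le2\sigma\sqrt{\log n}$, which implies (4). Apply Theorem 1(1) with the value of $\beta$ given after (3). ∎

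For example, let $\Phi$ have independent $\mathcal N(0,1/(2m))$ entries, with $Cs\log(en/s)\le m\le n$. With high probability, (2) holds with $\kappa=4$ and $k\asymp m/\log(en/m)$ [23], and $L\asymp n/m$. The optimal constant-step count is then $\sqrt{n/m}+(n/(s\log n))^{1/4}$, up to a logarithmic factor, while Algorithm 1 needs $\mathcal O(\log^3(n/s))$ steps.

## 4. CONCLUSIONS

Under restricted isometry, we have shown that thresholding is not needed for fast sparse recovery. An objective with a smooth penalty must have large curvature for its minimizer to be accurate under Gaussian noise. In the setting of Corollary 1, constant-step methods pay the square root of this curvature, whereas periodic steps pay only the square of its logarithm per halving of the error.

The results have three limits. Theorem 1 bounds the reconstruction error and does not assert convergence to the minimizer of (1). Its iteration count exceeds that of the best thresholding methods [6–8] by a factor of order $\log^2(n/s)$ for bounded $\kappa$. Finally, its constants were chosen to keep the proof short and are too large for practical use, and we report no experiments.
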